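# A Short Proof of the LMI Condition for Detecting Biasing Attacks on Estimation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the $H_\infty$ detector of biasing attacks proposed by Deghat, Ugrinovskii, Shames and Langbort for linear time-invariant observer networks with nonsingular measurement noise. It gives a two-step proof of their theorem that feasibility of certain coupled linear matrix inequalities yields a vector dissipative detector. The proof reduces to disturbances that produce no innovation, and it uses neither Schur complements nor Riccati inequalities.

## I. Introduction

An attacker who alters the dynamics of one observer in a consensus network can bias the estimates at other nodes as well. Deghat, Ugrinovskii, Shames and Langbort [1] proposed to reveal such attacks with a second network of filters, which estimates the injected signals. Their main theorem obtains the gains of these filters from coupled linear matrix inequalities (LMIs). The design builds on vector dissipativity [3] and on the distributed $H_\infty$ filters of [4], [5], and a measurement gain of the same form appears in [4]. The theorem is stated without proof in [1]. The journal version [2] supplies proofs in a somewhat more general setting.

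The standard way to analyse LMIs of this form is to pass to a Riccati inequality by a Schur complement and to complete squares; see [6] for an instance of these manipulations. This note takes a shorter route. The gain formula of [1] ensures that removing from the disturbance the part that produces an innovation can only make the dissipation inequality harder to satisfy. Once that part is removed, the measurement gain disappears, and the dissipation inequality is the LMI evaluated at one vector.

The ideas behind this argument are classical. Restriction to the kernel of the measurement map underlies the elimination of gains in [7], [8], and the analysis of worst-case disturbances comes from the game approach to $H_\infty$ estimation [9]. Our contribution is to use them for a direct proof of the theorem of [1], with no appeal to any of these results. The proof also covers non-strict LMIs and gives a converse. We compare it with the standard argument in Remark 1; we have not compared it line by line with the proof printed in [2].

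Section II recalls the detection problem. Section III contains the theorem and its proof, and Section IV concludes the note.

*Notation:* A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_2$ is the norm of $L_2=L_2[0,\infty)$. We write $\operatorname{col}(\cdot)$ for stacked vectors. Inequalities between symmetric matrices refer to definiteness, and $\star$ marks blocks determined by symmetry.

## II. Formulation of the Detection Problem

The setting of this section is that of [1].

### A. Network topology

The nodes $1,\dots,N$ communicate over a directed graph without self-loops. Node $i$ receives data from the nodes in $\mathcal N_i=\{j_1,\dots,j_{p_i}\}$ and sends data to $q_i$ nodes.

### B. Background: the observer network

The plant, with state $x\in\mathbf R^n$, and the measurement at node $i$ are

$$\dot x=Ax+B_2\xi,\quad x(0)=x_0,\qquad y_i=C_{2i}x+D_{2i}\xi+\bar D_{2i}\xi_i,$$

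where $\xi,\xi_i\in L_2$. From its estimate $\hat x_i$ and those of its neighbours, node $i$ forms

$$\zeta_i=y_i-C_{2i}\hat x_i,\qquad \bar\zeta_i=\sum_{j\in\mathcal N_i}(\hat x_j-\hat x_i).$$

### C. The attack model

An attack adds an unknown input $f_i$ to an observer with given gains $L_i,K_i$:

$$\dot{\hat x}_i=A\hat x_i+L_i\zeta_i+K_i\bar\zeta_i+f_i,\qquad \hat x_i(0)=0. \tag{1}$$

The designer chooses a stable proper $n\times n$ transfer function $G_i(s)$ and models $f_i$ by the output $\eta_i$ of the feedback loop

$$\eta_i=-\tfrac1sG_i(s)\nu_i,\qquad \nu_i=\eta_i-f_i.$$

This loop is realized as

$$\dot\omega_i=\Omega_i\omega_i+\Gamma_i\nu_i,\qquad \eta_i=[I\ \ 0]\,\omega_i,\qquad \omega_i(0)=0. \tag{2}$$

**Assumption 1.** The attack inputs are such that $\nu_i\in L_2$ for every $i$.

### D. The attack detector

The detector at node $i$ estimates $e_i=x-\hat x_i$ and $\omega_i$. Starting from the zero state, it evolves according to

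$$\begin{aligned}
\dot{\hat e}_i&=(A-L_iC_{2i})\hat e_i+K_i\sum_{j\in\mathcal N_i}(\hat e_j-\hat e_i)-[I\ \ 0]\hat\omega_i+F_ir_i+H_i\bar r_i,\\
\dot{\hat\omega}_i&=\Omega_i\hat\omega_i+F_i^\eta r_i+H_i^\eta\bar r_i,
\end{aligned}\tag{3}$$

where

$$r_i=\zeta_i-C_{2i}\hat e_i,\qquad \bar r_i=\bar\zeta_i+\sum_{j\in\mathcal N_i}(\hat e_j-\hat e_i).$$

We call $r_i$ the innovation. The attack estimate is $\hat\eta_i=[I\ \ 0]\hat\omega_i$.

Put $z_i=e_i-\hat e_i$, $\delta_i=\omega_i-\hat\omega_i$, $\mu_i=\operatorname{col}(z_i,\delta_i)$ and $w_i=\operatorname{col}(\xi,\xi_i)$. Define

$$\mathbf A_i=\begin{bmatrix}A&-[I\ \ 0]\\0&\Omega_i\end{bmatrix},\quad
\mathbf B_{1i}=\begin{bmatrix}I\\ \Gamma_i\end{bmatrix},\quad
\mathbf B_{2i}=\begin{bmatrix}-B_2&0\\0&0\end{bmatrix},$$

$$\mathbf C_i=[C_{2i}\ \ 0],\quad \mathbf D_i=[D_{2i}\ \ \bar D_{2i}],\quad
\mathbf L_i=\begin{bmatrix}L_i+F_i\\F_i^\eta\end{bmatrix},\quad
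\mathbf K_i=\begin{bmatrix}K_i+H_i\\H_i^\eta\end{bmatrix},$$

and let $\mathbf H_i=[I\ \ 0]$, so that $\mathbf H_i\mu_i=z_i$. These are the matrices that carry the superscript $\mu$ in [1].

By (1), $\dot e_i=Ae_i+B_2\xi-L_i\zeta_i-K_i\bar\zeta_i-f_i$, where $f_i=[I\ \ 0]\omega_i-\nu_i$. Subtracting (3) from this equation and from (2) gives

$$\dot\mu_i=\mathbf A_i\mu_i+\mathbf B_{1i}\nu_i-\mathbf B_{2i}w_i-\mathbf L_ir_i-\mathbf K_i\bar r_i,\qquad \mu_i(0)=\operatorname{col}(x_0,0), \tag{4}$$

with

$$r_i=\mathbf C_i\mu_i+\mathbf D_iw_i,\qquad \bar r_i=p_i\mathbf H_i\mu_i-\sum_{j\in\mathcal N_i}\mathbf H_j\mu_j. \tag{5}$$

**Problem 1.** Let $\gamma>0$ and $\mathbf Q_i=\operatorname{diag}(\bar Q_i,Q_i)$ be given, with $Q_i>0$ and $\bar Q_i\ge0$. Find $\mathbf L_i,\mathbf K_i$ such that the network (4), (5) is internally stable and, for some $P>0$, all $x_0$ and all inputs in $L_2$,

$$\sum_i\int_0^\infty\mu_i'\mathbf Q_i\mu_i\,dt\le\gamma^2\Big(x_0'Px_0+\sum_i\big(\|w_i\|_2^2+\|\nu_i\|_2^2\big)\Big). \tag{6}$$

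## III. Attack Detector Design

Fix constants $\alpha_i,\pi_i>0$ with $q_i\pi_i<2\alpha_i$. The choice made in [1] is $\pi_i=2\alpha_i/(q_i+1)$. For storage functions $V_i=\mu_i'X_i\mu_i$ with $X_i=X_i'>0$, the vector dissipation inequality reads

$$\dot V_i+2\alpha_iV_i+\mu_i'\mathbf Q_i\mu_i\le\sum_{j\in\mathcal N_i}\pi_jV_j+\gamma^2\big(\|w_i\|^2+\|\nu_i\|^2\big). \tag{7}$$

Derivatives along trajectories are understood almost everywhere.

The following lemma, essentially from [1], [2], explains why (7) is the design objective. We prove it for completeness. It is not used in the proof of the theorem.

**Lemma 1.** *If (7) holds at every node along all solutions of (4), (5), from any initial state, then the gains solve Problem 1. Under Assumption 1, also $\hat\eta_i-f_i\in L_2$, and $\hat\eta_i(t)-f_i(t)\to0$ whenever $f_i$ has a finite limit at infinity.*

*Proof.* Let $V=\sum_iV_i$, $\varepsilon=\min_i(2\alpha_i-q_i\pi_i)>0$ and $g=\gamma^2\sum_i(\|w_i\|^2+\|\nu_i\|^2)$. Each $V_j$ occurs on the right of exactly $q_j$ of the inequalities (7), so their sum gives

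$$\dot V+\varepsilon V+\sum_i\mu_i'\mathbf Q_i\mu_i\le g.$$

Taking $g=0$ proves exponential stability. Integration proves (6) with $P=\gamma^{-2}\sum_i\mathbf H_iX_i\mathbf H_i'$.

Under Assumption 1, $g$ is integrable, and

$$V(t)\le e^{-\varepsilon t}V(0)+\int_0^te^{-\varepsilon(t-\tau)}g(\tau)\,d\tau.$$

Hence $V$ is integrable and tends to zero, so $\delta_i\in L_2$ and $\delta_i\to0$. Since $\hat\eta_i-f_i=\nu_i-[I\ \ 0]\delta_i$, it remains to show that $\nu_i\to0$ when $f_i$ converges. Stability of $G_i$ gives $\dot\eta_i=-G_i(s)\nu_i\in L_2$. Comparing $\nu_i(t)$ with $\nu_i(\tau)$ and averaging over $\tau\in[t,t+1]$, we obtain

$$\|\nu_i(t)\|\le\int_t^{t+1}\big(\|\nu_i(\tau)\|+\|\dot\eta_i(\tau)\|+\|f_i(\tau)-f_i(t)\|\big)\,d\tau\to0.\qquad\blacksquare$$

We now turn to the design condition. As in [1], assume that the measurement noise is nonsingular:

$$E_i=\mathbf D_i\mathbf D_i'>0. \tag{8}$$

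Then $\Pi_i=I-\mathbf D_i'E_i^{-1}\mathbf D_i$ is the orthogonal projection onto $\ker\mathbf D_i$. The LMI matrix of [1] is

$$\Lambda_i=\begin{bmatrix}
S_i&X_i\mathbf B_{1i}&X_i\mathbf B_{2i}\Pi_i&-M_i\mathbf H_{j_1}&\cdots&-M_i\mathbf H_{j_{p_i}}\\
\star&-\gamma^2I&0&0&\cdots&0\\
\star&\star&-\gamma^2I&0&\cdots&0\\
\star&\star&\star&-\pi_{j_1}X_{j_1}&\cdots&0\\
\vdots&\vdots&\vdots&\vdots&\ddots&\vdots\\
\star&\star&\star&\star&\cdots&-\pi_{j_{p_i}}X_{j_{p_i}}
\end{bmatrix},$$

where

$$\begin{aligned}
S_i&=T_i+T_i'+\mathbf Q_i-\gamma^2\mathbf C_i'E_i^{-1}\mathbf C_i,\\
T_i&=X_i\big(\mathbf A_i+\alpha_iI+\mathbf B_{2i}\mathbf D_i'E_i^{-1}\mathbf C_i\big)+p_iM_i\mathbf H_i.
\end{aligned}$$

**Theorem 1.** *Assume (8), and let the matrices $X_i=X_i'>0$ and $M_i$ satisfy $\Lambda_i\le0$ for $i=1,\dots,N$. Then the gains*

$$\mathbf K_i=-X_i^{-1}M_i,\qquad \mathbf L_i=\big(\gamma^2X_i^{-1}\mathbf C_i'-\mathbf B_{2i}\mathbf D_i'\big)E_i^{-1} \tag{9}$$

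*ensure that (7) holds at every node along all solutions of (4), (5).*

Theorem 1 of [1] is the case $\Lambda_i<0$, $\bar Q_i>0$ and $\pi_i=2\alpha_i/(q_i+1)$, under Assumption 1.

*Proof.* Fix a node and a time, and omit the index $i$. Let $\Phi(w)$ be the left side of (7) minus its right side, regarded as a function of $w$ with $\mu$, $\nu$ and the $\mu_j$ fixed. By (4) and $X\mathbf K=-M$,

$$\Phi(w)=\Phi_0-2\mu'X\big(\mathbf B_2w+\mathbf L(\mathbf C\mu+\mathbf Dw)\big)-\gamma^2\|w\|^2,$$

where

$$\Phi_0=2\mu'X\big((\mathbf A+\alpha I)\mu+\mathbf B_1\nu\big)+2\mu'M\bar r+\mu'\mathbf Q\mu-\gamma^2\|\nu\|^2-\sum_{j\in\mathcal N_i}\pi_jV_j$$

does not depend on $w$. We must show that $\Phi(w)\le0$.

*Step 1: remove the innovation.* Write $w=v+\mathbf D's$ with $s=E^{-1}r$. Then $\mathbf C\mu+\mathbf Dv=r-Es=0$, so the disturbance $v$ produces no innovation. The formula for $\mathbf L$ says that $X(\mathbf B_2\mathbf D'+\mathbf LE)=\gamma^2\mathbf C'$. Hence

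$$\Phi(w)-\Phi(v)=-2\gamma^2s'(\mathbf C\mu+\mathbf Dv)-\gamma^2s'Es=-\gamma^2s'Es\le0. \tag{10}$$

*Step 2: read off the LMI.* Put $u=-\Pi v$, so that $\Pi u=u$. Since $\mathbf Dv=-\mathbf C\mu$, we have the orthogonal decomposition $-v=\mathbf D'E^{-1}\mathbf C\mu+u$. The term of $\Phi(v)$ containing $\mathbf L$ vanishes, and therefore

$$\Phi(v)=\Phi_0+2\mu'X\mathbf B_2\big(\mathbf D'E^{-1}\mathbf C\mu+\Pi u\big)-\gamma^2\big(\mu'\mathbf C'E^{-1}\mathbf C\mu+\|u\|^2\big). \tag{11}$$

With $\bar r$ given by (5), the right side is, term by term, $\chi'\Lambda\chi$ for $\chi=\operatorname{col}(\mu,\nu,u,\mu_{j_1},\dots,\mu_{j_p})$. Thus $\Phi(w)\le\Phi(v)=\chi'\Lambda\chi\le0$. $\blacksquare$

The gains of the detector (3) are read from the blocks of $\mathbf L_i$ and $\mathbf K_i$. By Lemma 1, this detector solves Problem 1 and, under Assumption 1, tracks the attack inputs in the sense stated there.

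**Remark 1 (comparison).** The standard argument substitutes (9) into the closed-loop matrices $\mathbf A-\mathbf L\mathbf C$ and $\mathbf B_2+\mathbf L\mathbf D$, and completes squares in $w$, $\nu$ and the $\mu_j$. It then expands $(\mathbf B_2+\mathbf L\mathbf D)(\mathbf B_2+\mathbf L\mathbf D)'$ to reach the Riccati expression

$$S+\gamma^{-2}X\big(\mathbf B_1\mathbf B_1'+\mathbf B_2\Pi\mathbf B_2'\big)X+\sum_{j\in\mathcal N_i}\pi_j^{-1}M\mathbf H_jX_j^{-1}\mathbf H_j'M',$$

which it finally identifies as a Schur complement in $\Lambda$. In the proof above, the single square (10) replaces all of these steps. The closed-loop matrices are never formed, and the attack and neighbour terms stay untouched inside $\Phi_0$. Since $\Pi v=\Pi w$, the proof also gives the exact slack in (7):

$$\Phi(w)=\chi'\Lambda\chi-\gamma^2r'E^{-1}r,\qquad \chi=\operatorname{col}(\mu,\nu,-\Pi w,\mu_{j_1},\dots,\mu_{j_p}).$$

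**Remark 2 (converse).** Assume (8). Suppose that some gains $\mathbf L,\mathbf K$, not necessarily those in (9), give $\Phi\le0$ for all values of $\mu,\nu,w$ and the $\mu_j$. Set $M=-X\mathbf K$. For an arbitrary vector $\chi=\operatorname{col}(\mu,\nu,u,\mu_{j_1},\dots,\mu_{j_p})$, the disturbance $v=-\mathbf D'E^{-1}\mathbf C\mu-\Pi u$ produces no innovation. Step 2 did not use the formula for $\mathbf L$, so it applies with $\Pi u$ in place of $u$ and yields

$$\chi'\Lambda\chi=\Phi(v)-\gamma^2\|u-\Pi u\|^2\le0.$$

Thus, for given $X_i,\alpha_i,\pi_i,\mathbf Q_i$ and $\gamma$, solvability of $\Lambda_i\le0$ in $M_i$ is necessary as well as sufficient for the existence of gains that make (7) hold pointwise.

## IV. Conclusion

Under the nonsingularity condition (8), the design theorem of [1] follows from two observations. The prescribed measurement gain makes disturbances with zero innovation the worst ones, and for those disturbances the dissipation inequality is the LMI itself.

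## References

[1] M. Deghat, V. Ugrinovskii, I. Shames and C. Langbort, "Detection of biasing attacks on distributed estimation networks," *Proc. 55th IEEE Conference on Decision and Control*, 2016. arXiv:1609.05300.

[2] M. Deghat, V. Ugrinovskii, I. Shames and C. Langbort, "Detection and mitigation of biasing attacks on distributed estimation networks," *Automatica*, vol. 99, 2019. arXiv:1810.04301.

[3] W. M. Haddad, V. Chellaboina and S. G. Nersesov, "Vector dissipativity theory and stability of feedback interconnections for large-scale non-linear dynamical systems," *Int. J. Control*, 77(10):907–919, 2004.

[4] V. Ugrinovskii, "Distributed robust filtering with $H_\infty$ consensus of estimates," *Automatica*, 47(1):1–13, 2011.

[5] V. Ugrinovskii and C. Langbort, "Distributed $H_\infty$ consensus-based estimation of uncertain systems via dissipativity theory," *IET Control Theory & Applications*, 5(12):1458–1469, 2011.

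[6] J. Wu, L. Li, V. Ugrinovskii and F. Allgöwer, "Distributed filter design for cooperative $H_\infty$-type estimation," arXiv:1509.05967, 2015.

[7] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust and Nonlinear Control*, 4(4):421–448, 1994.

[8] T. Iwasaki and R. E. Skelton, "All controllers for the general $H_\infty$ control problem: LMI existence conditions and state space formulas," *Automatica*, 30(8):1307–1317, 1994.

[9] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems: A Dynamic Game Approach*, 2nd ed., Birkhäuser, 1995.
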